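\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Hdiv}{\mathcal{H}_{\mathrm{div}}}
\newcommand{\Hgrad}{\mathcal{H}_{\mathrm{grad}}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Qdiv}{\mathcal{Q}_{\mathrm{div}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\opA}{\mathsf{A}}
\newcommand{\opR}{\mathsf{R}}
\newcommand{\opY}{\mathsf{Y}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\lsym}{\lambda^{\mathrm{sym}}}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
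\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{result}[theorem]{Informal Result}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Stochastic Stein Variational Gradient Descent:\\ exact relaxation asymptotics and freezing for analytic kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic Stein variational gradient descent is a system of $N$ interacting particles that preserves the $N$-fold product of a target distribution on $\R^d$. We study the rate at which it relaxes to equilibrium. For every bounded continuous kernel, we prove that $N$ times the spectral gap decreases to a limit $\gamma$, and we identify $\gamma$ as the spectral gap of just \emph{two} particles driven by the \emph{divergence-free} part of the reproducing kernel Hilbert space. This is the part that does not contribute to the Stein-Fisher information. For $d\ge2$ and confining targets we show that $\gamma>0$ for every kernel whose Hilbert space contains a Sobolev space, so that the relaxation time has order $N$ whatever the Sobolev exponent. Analytic kernels, such as the Gaussian and the inverse multiquadric, behave differently: for a dense set of smooth targets their relaxation time exceeds every power of $N$. With the Gaussian kernel the relaxation time has order $N$ for the normal distribution, but after an arbitrarily small perturbation of this target the particles stay in place for superpolynomially long.
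\end{abstract}

\section{Introduction}
\label{sec:intro}

A basic task in Bayesian computation is to compute expectations under a \emph{target measure}
\begin{equation}
\pi=\frac1Z e^{-V}\,\dd x
\end{equation}
on $\R^d$, when the potential $V$ can be evaluated and the constant $Z$ cannot. Ensemble methods do this by evolving particles $\bar X=(X^1,\dots,X^N)$ whose empirical measure $\rho^{(N)}_t=\frac1N\sum_i\delta_{X^i_t}$ should approach $\pi$. Two points of view are common. The \emph{mean field} point of view sends $N\to\infty$ first and studies a gradient flow of probability measures. The \emph{Markov chain} point of view keeps $N$ fixed and asks how long the ensemble takes to forget its current state. This paper takes the second point of view on Stein variational gradient descent (SVGD). The answer turns out to depend on a structure that disappears in the first.

\subsection{Stochastic Stein Variational Gradient Descent}

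Let $k$ be a positive definite kernel on $\R^d$. Stochastic SVGD \cite{GR} is the system
\begin{equation}
\label{eq:SDE}
\dd X^i_t=\frac1N\sum_{j=1}^N\Big[-k(X^i_t,X^j_t)\nabla V(X^j_t)+\nabla_{X^j_t}k(X^i_t,X^j_t)\Big]\dd t+\sum_{j=1}^N\sqrt{2\mathcal K(\bar X_t)}_{ij}\,\dd W^j_t,
\end{equation}
where $\mathcal K(\bar x)$ has the $d\times d$ blocks $\frac1Nk(x_i,x_j)I$, and for $j=i$ the gradient acts on both arguments of $k$. The drift is that of the deterministic method of Liu and Wang \cite{LW}. The noise makes the process reversible with respect to $\pi^{\otimes N}$.

N\"usken and Renger \cite{NR} studied the ergodic averages $\bar\rho^{(N)}_T=\frac1T\int_0^T\rho^{(N)}_t\dd t$ of \eqref{eq:SDE}, letting first $N\to\infty$ and then $T\to\infty$. By a partly formal argument they found that the large deviations are governed by the \emph{Stein-Fisher information}, or squared kernelised Stein discrepancy,
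\begin{equation}
\label{eq:KSD}
I^k_{\mathrm{Stein}}(\rho)=\sup_{\|v\|_{\Hc}\le1}\Big(\int\St v\,\dd\rho\Big)^2,\qquad \St v:=\nabla\cdot v-v\cdot\nabla V.
\end{equation}
Here $\Hc$ is the space of vector fields with components in the reproducing kernel Hilbert space (RKHS) of $k$. They inferred that less regular kernels should converge faster, and left open the problem of quantitative estimates for finite $N$ and $t$.

For a reversible process, the basic quantity behind such estimates is the spectral gap, whose inverse is the \emph{relaxation time}. We write $\lambda_N$ for the gap of \eqref{eq:SDE}, and $\lsym_N\ge\lambda_N$ for the gap of the process $\rho^{(N)}_t$, in which the labels are forgotten. The difficulty in estimating them is that $\mathcal K$ is far from uniformly elliptic. It is singular when two particles meet, and for a smooth kernel most of its eigenvalues are very small at every configuration in a bounded region.

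\subsection{The relaxation time and divergence-free vector fields}

The noise in \eqref{eq:SDE} may be pictured as one random velocity field of size $N^{-1/2}$ that carries all particles. Split it into a part in $\Hdiv=\{v\in\Hc:\nabla\cdot(\pi v)=0\}$ and an orthogonal remainder. The remainder moves the empirical measure away from $\pi$, and the drift undoes this motion. The part in $\Hdiv$ meets no restoring force, so its effect accumulates over times of order $N$. Our first result turns this picture into an exact formula.

\begin{result}
\label{res:one}
Let $\gamma$ be the spectral gap of two particles carried by the $\pi$-preserving Brownian flow associated to $\Hdiv$. Then $\lambda_N\ge\gamma/N$ for every $N$, and $N\lambda_N\to\gamma$ as $N\to\infty$.
\end{result}

The precise statement is Theorem \ref{th:limit}. Since $\St v=0$ on $\Hdiv$, the vector fields that determine $\gamma$ are exactly those that contribute nothing to \eqref{eq:KSD}.

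\subsection{Consequences for the choice of kernel}

Whether $\gamma$ is positive depends on the supply of solutions to $\nabla\cdot(\pi v)=0$ in $\Hc$. A Sobolev space contains many. A space of analytic vector fields may contain only $v=0$.

\begin{result}
\label{res:two}
Let $d\ge2$, and let $V$ be smooth and confining.
\begin{enumerate}
\item For kernels of finite smoothness, such as the Laplace kernel and Mat\'ern kernels of any order, the relaxation time has order $N$. The same holds for the Gaussian kernel if $V$ is a polynomial.
\item There are arbitrarily small, smooth, compactly supported perturbations of $V$ for which, with any analytic kernel, the relaxation time grows faster than every power of $N$.
\end{enumerate}
\end{result}

These statements are made precise in Theorems \ref{th:linear} and \ref{th:freeze}. The slowness in the second is visible in ordinary observables. For every $\tau$ there are test functions, with derivatives of size polylogarithmic in $N$, whose ergodic average up to time $N^\tau$ has asymptotically the same variance as their average over a single configuration. Thus the preference of \cite{NR} for the Laplace kernel over the Gaussian kernel is confirmed at finite $N$, by a superpolynomial margin. For the relaxation time, however, the relevant distinction is between finite smoothness and analyticity, and it cannot be detected by testing the Gaussian kernel on a Gaussian target.

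\subsubsection*{Previous work}

The system \eqref{eq:SDE} is due to Gallego and R\'ios Insua \cite{GR}. The works closest to ours are \cite{NR} and the paper of Duncan, N\"usken and Szpruch \cite{DNS}. The latter proves ergodicity of \eqref{eq:SDE} for $d\ge2$, without a rate, and contains the Helmholtz decomposition of $\Hc$ that we use. It also shows that regularity of the kernel obstructs exponential convergence of the mean field equation near equilibrium. Rates for the mean field equation with kernels of finite Fourier decay were obtained in \cite{CSW,CCCF}. For deterministic SVGD with finitely many particles, \cite{SM,BBG} bound the Stein discrepancy and \cite{BBK} studies propagation of chaos uniformly in time. A different stochastic variant adds an independent Langevin diffusion to each particle \cite{PBS}. Banerjee and Kim \cite{BK} prove exponential convergence for it, up to an error that vanishes with $N$. That system is uniformly elliptic and does not in general preserve $\pi^{\otimes N}$. None of these works estimates the spectral gap of \eqref{eq:SDE}.

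Several of our tools come from elsewhere. The inequality in Lemma \ref{lem:doubling} is a version of the reflection argument of Kennedy, Lieb and Shastry \cite{KLS} and Lieb \cite{Lieb}. It is also an infinitesimal form of Haagerup's Cauchy--Schwarz inequality for tensor products \cite{Haa}, and the qualitative principle that a gap for the tensor square of a representation survives further tensoring belongs to Bekka's theory of amenable representations \cite{Bek}. Caputo, Quattropani and Sau \cite{CQS} recently proved two-particle gap identities for stochastic exchange models. Exponential mixing for conservative random flows on compact manifolds is studied in \cite{DKK,DD}. We use correctors as in homogenisation theory \cite{PSV}, convergence of forms in the sense of Mosco \cite{Mos}, and the Lyapunov approach to Poincar\'e inequalities \cite{BBCG}. The construction in Section \ref{sec:freeze} is in the spirit of the approximate first integrals of normal form theory \cite{Nek}.

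\subsubsection*{Our contributions and outline of the article}

After fixing notation in Section \ref{sec:prelim}, we proceed as follows.
\begin{itemize}
\item In Section \ref{sec:two} we prove that $N\lambda_N$ decreases to $\gamma$. We also show that on the time scale $N$, tagged particles converge to the motion generated by $\Hdiv$.
\item In Section \ref{sec:linear} we prove that $\gamma>0$ in the first case of Informal Result \ref{res:two}. No convexity of $V$ is needed. We also give matching upper bounds on $\lsym_N$, up to a constant for $C^2$ kernels and up to $(\log N)^2$ in general.
\item In Section \ref{sec:freeze} we construct, for analytic kernels, observables that are conserved to any order in $N^{-1}$, and deduce the second case of Informal Result \ref{res:two}.
\end{itemize}
Section \ref{sec:outlook} lists questions that remain open.

\section{Preliminaries}
\label{sec:prelim}

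\subsection{Notation and general assumptions}

The following two assumptions are in force throughout.

\begin{assumption}
\label{ass:V}
$V\in C^1(\R^d)$ and $Z=\int e^{-V}\dd x<\infty$.
\end{assumption}

\begin{assumption}
\label{ass:k}
The kernel $k$ is symmetric, positive definite, continuous and bounded.
\end{assumption}

We write $\nu(\phi)=\int\phi\,\dd\nu$, $B_R$ for the open ball of radius $R$ about the origin, and $\ee_1,\dots,\ee_d$ for the standard basis of $\R^d$. Constants $c,C>0$ never depend on $N$. A function of $n$ particles is also regarded as a function of any larger number of particles. The symbols $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $\Var$ without subscript refer to $L^2$ of the product measure.

Let $\mathcal C_n$ be the space of bounded $C^1$ functions on $(\R^d)^n$ with bounded gradient. By truncation and polynomial approximation, finite sums of products $u_1(x_1)\cdots u_n(x_n)$ with $u_i\in C_c^\infty(\R^d)$ are dense in $\mathcal C_n$ for the norm $\|F\|+\|\nabla F\|$. For a vector field $v$ on $\R^d$ and $F\in\mathcal C_n$, put
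\[
\partial_vF(\bar x)=\sum_{i=1}^n v(x_i)\cdot\nabla_{x_i}F(\bar x).
\]

\subsection{Reproducing kernel Hilbert spaces}
\label{subsec:RKHS}

Let $\Hc_k$ be the RKHS of $k$ and $\Hc=\Hc_k^d$. This space is separable, and its unit ball consists of uniformly bounded continuous vector fields. For $\phi\in C_c^\infty(\R^d)$, the field $\T\nabla\phi=\int k(y,\cdot)\nabla\phi(y)\,\pi(\dd y)$ satisfies $\langle\T\nabla\phi,v\rangle_{\Hc}=\pi(v\cdot\nabla\phi)$. This gives the orthogonal Helmholtz decomposition $\Hc=\Hdiv\oplus\Hgrad$ of \cite{DNS}, where
\begin{equation}
\Hdiv=\{v\in\Hc:\ \pi(v\cdot\nabla\phi)=0\text{ for all }\phi\in C_c^\infty(\R^d)\},\qquad \Hgrad=\overline{\T\nabla C_c^\infty(\R^d)}.
\end{equation}
We denote the projections by $P_{\mathrm{div}}$ and $P_{\mathrm{grad}}$. The identity defining $\Hdiv$ extends to $\phi\in\mathcal C_1$ by density. Hence
\begin{equation}
\label{eq:skew}
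\langle\partial_vF,G\rangle=-\langle F,\partial_vG\rangle,\qquad v\in\Hdiv,\quad F,G\in\mathcal C_n.
\end{equation}

We need two standard facts. First, if $k$ is smooth, then so is every $u\in\Hc_k$, the functions $\partial_x^\alpha k(x,\cdot)$ belong to $\Hc_k$, and
\begin{equation}
\label{eq:derivatives}
\partial^\alpha u(x)=\langle u,\partial^\alpha_xk(x,\cdot)\rangle_{\Hc_k},\qquad \|\partial^\alpha_xk(x,\cdot)\|^2_{\Hc_k}=\partial_x^\alpha\partial_y^\alpha k(x,y)\big|_{y=x},
\end{equation}
see \cite[Section 4.3]{SC}. Second, if $k(x,y)=h(x-y)$ with $h$ integrable and $\hat h>0$, then $\Hc_k$ consists of the continuous $u\in L^2(\R^d)$ with $\int|\hat u|^2/\hat h<\infty$, and this integral is a constant multiple of the squared norm \cite[Theorem 10.12]{Wen}. So if $\hat h(\omega)\ge c(1+|\omega|^2)^{-s}$, the Sobolev space $H^s(\R^d)$ embeds continuously into $\Hc_k$. This applies to all Mat\'ern kernels. It also applies to
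\begin{equation}
\label{eq:pkernel}
k_{p,\sigma}(x,y)=\exp\big(-|x-y|^p/\sigma^p\big)
\end{equation}
for $0<p<2$, since isotropic stable densities are positive and decay like $|\omega|^{-d-p}$ \cite{BG}. We call $k_{2,\sigma}$ the Gaussian kernel.

\subsection{Dirichlet forms and spectral gaps}

For $F\in\mathcal C_n$ let $\D F(\bar x)=\sum_ik(x_i,\cdot)\nabla_{x_i}F(\bar x)\in\Hc$, so that $\langle v,\D F\rangle_{\Hc}=\partial_vF$. Define
\begin{align}
\label{eq:Q}
\Q(F)&=\int\|\D F\|_{\Hc}^2\,\dd\pi^{\otimes n}=\int\sup_{\|v\|_{\Hc}\le1}|\partial_vF|^2\,\dd\pi^{\otimes n}=\int\sum_{i,j}k(x_i,x_j)\nabla_{x_i}F\cdot\nabla_{x_j}F\,\dd\pi^{\otimes n},\\
\label{eq:Qdiv}
\Qdiv(F)&=\int\|P_{\mathrm{div}}\D F\|_{\Hc}^2\,\dd\pi^{\otimes n}=\int\sup_{v\in\Hdiv,\,\|v\|_{\Hc}\le1}|\partial_vF|^2\,\dd\pi^{\otimes n}=\sum_a\|\partial_{v_a}F\|^2,
\end{align}
where $(v_a)$ is an orthonormal basis of $\Hdiv$. These numbers do not change when $F$ is regarded as a function of more particles, and $\Qdiv(F)\le\Q(F)\le n\|k\|_\infty\|\nabla F\|^2$.

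\begin{definition}[Spectral gaps]
Taking infima over nonconstant functions, we set
\[
\lambda_N=\inf_{F\in\mathcal C_N}\frac{\Q(F)}{N\Var(F)},\qquad \gamma_n=\inf_{F\in\mathcal C_n}\frac{\Qdiv(F)}{\Var(F)},\qquad\gamma=\gamma_2 .
\]
The number $\lsym_N$ is defined like $\lambda_N$, with $F$ restricted to permutation invariant functions.
\end{definition}

The generator of \eqref{eq:SDE} is $L_NF=e^{\bar V}\nabla\cdot(e^{-\bar V}\mathcal K\nabla F)$ with $\bar V=\sum_iV(x_i)$, and its Dirichlet form is $\Q/N$. Whenever we speak of the \emph{process}, and not only of the numbers just defined, we assume that $k$ is locally Lipschitz. Then $L_N$ is a symmetric operator on $C_c^\infty\subset L^2(\pi^{\otimes N})$, so $\Q/N$ is closable. The closure is a Dirichlet form whose domain contains $\mathcal C_N$, and it generates a conservative reversible diffusion $\bar X$ with semigroup $P^N_t$ and spectral gap $\lambda_N$ \cite{FOT}. If $k$ and $V$ are $C^2$, the coefficients of \eqref{eq:SDE} are locally Lipschitz and $\bar X$ is its solution. Unless stated otherwise, $\bar X_0\sim\pi^{\otimes N}$. By the spectral theorem,
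\begin{equation}
\label{eq:increment}
\E|F(\bar X_t)-F(\bar X_0)|^2=2\langle F,F-P_t^NF\rangle\le\frac{2t}{N}\Q(F),\qquad F\in\mathcal C_N.
\end{equation}

\section{From $N$ particles to two}
\label{sec:two}

In this section we make Informal Result \ref{res:one} precise.

\begin{theorem}[Asymptotics of the spectral gap]
\label{th:limit}
Under Assumptions \ref{ass:V} and \ref{ass:k}, the sequence $N\lambda_N$ is nonincreasing and
\[
\lim_{N\to\infty}N\lambda_N=\gamma .
\]
In particular $\gamma/N\le\lambda_N\le\lambda_1/N$ for all $N$, and the relaxation time is $O(N)$ if and only if $\gamma>0$.
\end{theorem}

The lower bound comes from showing that additional particles do not reduce the gap of $\Qdiv$. The upper bound comes from showing that they cancel the difference between $\Q$ and $\Qdiv$.

\subsection{The divergence-free gap does not depend on the number of particles}

Let $\mathcal U_n$ be the span of the products $u_1(x_1)\cdots u_n(x_n)$ with $u_i\in\mathcal C_1$ and $\pi(u_i)=0$, and let
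\[
\beta_n=\inf\{\Qdiv(F):\ F\in\mathcal U_n,\ \|F\|=1\}\in[0,\infty).
\]

\begin{lemma}[Reflection inequality]
\label{lem:doubling}
For all $m,n\ge1$ we have $2\beta_{m+n}\ge\beta_{2m}+\beta_{2n}$.
\end{lemma}

\begin{proof}
Let $F\in\mathcal U_{m+n}=\mathcal U_m\otimes\mathcal U_n$ have norm one. Take a singular value decomposition $F=\sum_js_j\,f_j\otimes g_j$. The sum is finite, $s_j\ge0$, and $(f_j)\subset\mathcal U_m$ and $(g_j)\subset\mathcal U_n$ are orthonormal. The functions
\[
F'=\sum_js_j\,f_j\otimes f_j\in\mathcal U_{2m},\qquad F''=\sum_js_j\,g_j\otimes g_j\in\mathcal U_{2n}
\]
also have norm one. Fix $v\in\Hdiv$ and put $a_{jl}=\langle\partial_vf_j,f_l\rangle$ and $b_{jl}=\langle\partial_vg_j,g_l\rangle$. The product rule and \eqref{eq:skew} give
\[
\|\partial_vF\|^2=\sum_js_j^2\big(\|\partial_vf_j\|^2+\|\partial_vg_j\|^2\big)-2\sum_{j,l}s_js_l\,a_{jl}b_{jl}.
\]
The same formula applies to $F'$ and $F''$, and therefore
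\[
2\|\partial_vF\|^2-\|\partial_vF'\|^2-\|\partial_vF''\|^2=2\sum_{j,l}s_js_l(a_{jl}-b_{jl})^2\ge0 .
\]
Summing over an orthonormal basis of $\Hdiv$ yields $2\Qdiv(F)\ge\Qdiv(F')+\Qdiv(F'')\ge\beta_{2m}+\beta_{2n}$.
\end{proof}

\begin{proposition}
\label{prop:two}
For every $n\ge2$ we have $\gamma_n=\gamma_2$.
\end{proposition}

\begin{proof}
We first check that $\gamma_n=\min_{m\le n}\beta_m$. The inequality $\le$ holds because $\mathcal U_m\subset\mathcal C_n$. For the converse it is enough, by density, to consider finite sums $F$ of products. Splitting each factor into its mean and a centred part gives $F=\sum_{S\subset\{1,\dots,n\}}F_S$, where $F_\emptyset$ is constant and $F_S$ is an element of $\mathcal U_{|S|}$ in the variables $(x_i)_{i\in S}$. These functions are orthogonal. If $v\in\Hdiv$, then $\pi(\partial_vu)=0$ for $u\in\mathcal C_1$. So $\partial_vF_S$ is again a sum of products over $S$ of centred factors, and the functions $\partial_vF_S$ are orthogonal too. Hence $\Qdiv(F)=\sum_{S\neq\emptyset}\Qdiv(F_S)\ge\min_{m\le n}\beta_m\,\Var(F)$.

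For $j\ge2$, Lemma \ref{lem:doubling} with $(m,n)=(j-1,j+1)$ gives $2\beta_{2j}\ge\beta_{2j-2}+\beta_{2j+2}$. Thus $(\beta_{2j})_{j\ge1}$ is concave. Being nonnegative, it must be nondecreasing. Applying the lemma once more, we find $2\beta_m\ge\beta_2+\beta_{2m-2}\ge2\beta_2$ for all $m\ge2$. Consequently $\gamma_n=\min(\beta_1,\beta_2)$ for all $n\ge2$.
\end{proof}

\subsection{The other particles cancel the gradient part}

\begin{lemma}[Corrector]
\label{lem:corrector}
Let $f\in\mathcal C_n$ and $\delta>0$. There are $F_N\in\mathcal C_N$, $N>n$, such that
\[
\|F_N-f\|\to0\qquad\text{and}\qquad\limsup_{N\to\infty}\Q(F_N)\le\Qdiv(f)+\delta .
\]
\end{lemma}

\begin{proof}
Finite sums $\Xi(\bar x)=\sum_ag_a(\bar x)\,\T\nabla\phi_a$ with $g_a\in\mathcal C_n$ and $\phi_a\in C_c^\infty(\R^d)$ are dense in $L^2(\pi^{\otimes n};\Hgrad)$. Choose one with $\int\|P_{\mathrm{grad}}\D f-\Xi\|_{\Hc}^2\,\dd\pi^{\otimes n}\le\delta$, and set
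\[
F_N=f-\sum_ag_a\,\mu(\phi_a),\qquad\mu=\frac1{N-n}\sum_{j>n}\delta_{x_j}-\pi .
\]
Since $\|\mu(\phi_a)\|\to0$, we have $\|F_N-f\|\to0$. Moreover,
\[
\D F_N=\D f-\sum_a\mu(\phi_a)\,\D g_a-\sum_ag_a\,\frac1{N-n}\sum_{j>n}k(x_j,\cdot)\nabla\phi_a(x_j).
\]
The last average is one of bounded, independent, identically distributed elements of $\Hc$, so it converges in mean square to $\T\nabla\phi_a$. Hence $\D F_N\to\D f-\Xi$ in mean square. Finally, $\|\D f-\Xi\|_{\Hc}^2=\|P_{\mathrm{div}}\D f\|_{\Hc}^2+\|P_{\mathrm{grad}}\D f-\Xi\|_{\Hc}^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:limit}]
Monotonicity follows from $\mathcal C_N\subset\mathcal C_{N+1}$. Since $\Q\ge\Qdiv$, Proposition \ref{prop:two} gives $N\lambda_N\ge\gamma_N=\gamma$ for $N\ge2$. For nonconstant $f\in\mathcal C_2$ and $\delta>0$, Lemma \ref{lem:corrector} gives $\lim_NN\lambda_N\le(\Qdiv(f)+\delta)/\Var(f)$. Now take the infimum over $f$ and $\delta$.
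\end{proof}

The same lemma identifies the dynamics on the time scale $N$. By \eqref{eq:skew} and \eqref{eq:Qdiv}, the form $(\Qdiv,\mathcal C_n)$ is closable, and by the chain rule its closure is a Dirichlet form. Let $(Y^1,\dots,Y^n)$ be the associated stationary Markov process. Formally, all $Y^i$ solve the Stratonovich equation $\dd Y=\sqrt2\sum_av_a(Y)\circ\dd B^a$ with the same Brownian motions $B^a$.

\begin{theorem}[Tagged particles]
\label{th:tagged}
Let $k$ be locally Lipschitz. For every $n$, the finite-dimensional distributions of $(X^1_{Nt},\dots,X^n_{Nt})_{t\ge0}$ converge to those of $(Y^1_t,\dots,Y^n_t)_{t\ge0}$ as $N\to\infty$.
\end{theorem}

\begin{proof}
We work in $L^2(\pi^{\otimes\mathbb N})$, and let $E_N$ be the conditional expectation given the first $N$ particles. Let $L$ and $P_t$ be the generator and semigroup of the closure of $(\Qdiv,\bigcup_n\mathcal C_n)$. Put $R=(1-L)^{-1}$ and $R_N=(1-NL_N)^{-1}E_N$. For fixed $f$, the functions $Rf$ and $R_Nf$ minimise
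\[
J(F)=\Qdiv(F)+\|F-f\|^2\qquad\text{and}\qquad J_N(F)=\Q(F)+\|F-f\|^2,
\]
the latter over the form domain of the $N$-particle system. On that domain $J\le J_N$. Lemma \ref{lem:corrector} gives $\limsup_N\min J_N\le\min J$. Therefore
\[
\|R_Nf-Rf\|^2\le J(R_Nf)-\min J\le\min J_N-\min J\to0 .
\]
The operators $R_N$ are self-adjoint with spectrum in $[0,1]$, so strong convergence persists under continuous functions on $[0,1]$. The function $r\mapsto e^{-t(1/r-1)}$, extended by zero at $r=0$, gives $P^N_{Nt}E_N\to P_t$ strongly for $t>0$.

The projection $E_n$ commutes with $\partial_v$ for $v\in\Hdiv$. Hence $P_t$ restricts on $L^2(\pi^{\otimes n})$ to the semigroup of $(Y^1,\dots,Y^n)$. The claim follows from the Markov property, since strong convergence of contractions is preserved under composition and under multiplication by bounded functions.
\end{proof}

\section{Relaxation in time of order $N$}
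\label{sec:linear}

We now verify that $\gamma>0$ for a large class of targets. Put $w=(1+|\nabla V|^2)^{1/2}$.

\begin{assumption}[Confinement]
\label{ass:conf}
The potential $V$ is smooth, and $|\partial^\alpha V|\le C_\alpha w$ for all $|\alpha|\ge1$. As $|x|\to\infty$, we have $V\to\infty$, $\liminf|\nabla V|>0$ and $|\nabla^2V|/w^2\to0$.
\end{assumption}

Examples are nondegenerate Gaussians, finite Gaussian mixtures with a common covariance, logistic regression posteriors with a Gaussian prior, and $V=(|x|^2-1)^2$. The assumption is stable under perturbations in $C_c^\infty(\R^d)$. It implies $|\nabla w|\le Cw$, and so
\begin{equation}
\label{eq:slow}
w(y)\le e^{C|x-y|}w(x).
\end{equation}

\begin{theorem}[Linear relaxation time]
\label{th:linear}
Let $d\ge2$ and let $V$ satisfy Assumption \ref{ass:conf}. Suppose that either
\begin{enumerate}[label=\emph{(\alph*)}]
\item $H^s(\R^d)$ embeds continuously into $\Hc_k$ for some $s<\infty$, or
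\item $k$ is a Gaussian kernel and $V$ is a polynomial.
\end{enumerate}
Then $\gamma>0$. Consequently $\lsym_N\ge\lambda_N\ge\gamma/N$ for every $N$, and $\lambda_N\sim\gamma/N$.
\end{theorem}

In dimension one, a divergence-free field is a multiple of the unbounded function $e^V$. There $\Hdiv=\{0\}$ and $\gamma=0$, so the condition $d\ge2$ is necessary. The proof needs three lemmas, in which the hypotheses of the theorem are assumed.

\begin{lemma}[Divergence-free fields]
\label{lem:fields}
\leavevmode
\begin{enumerate}[label=\emph{(\roman*)}]
\item For every $x\in\R^d$ and $i\le d$ there is a smooth $v\in\Hdiv$ with $v(x)=\ee_i$ and $\|v\|_{\Hc}\le Cw(x)$.
\item For every $x\in\R^d$, $t\ge0$ and unit vector $u$, the linear map
\[
J_{x,t,u}v=\Big(v(x),\ \int_0^1(u\cdot\nabla)v(x+stu)\,\dd s\Big)
\]
sends the smooth elements of $\Hdiv$ onto $\R^{2d}$.
\end{enumerate}
\end{lemma}

\begin{proof}
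Let $\sigma$ be the kernel width in case (b), and $\sigma=1$ in case (a). For a polynomial $q$ and $j\ne i$, put
\[
\Psi(y)=q(y-x)e^{-|y-x|^2/\sigma^2},\qquad v=(\partial_j\Psi-\Psi\partial_jV)\,\ee_i-(\partial_i\Psi-\Psi\partial_iV)\,\ee_j .
\]
Then $e^{-V}v=\partial_j(e^{-V}\Psi)\ee_i-\partial_i(e^{-V}\Psi)\ee_j$ has zero divergence. We claim that $v\in\Hc$ and $\|v\|_{\Hc}\le C_qw(x)$. In case (a), Assumption \ref{ass:conf} and \eqref{eq:slow} give $|\partial^\alpha v(y)|\le C_{q,\alpha}w(x)e^{-|y-x|^2/2}$, which bounds every Sobolev norm. In case (b), expand $\nabla V$ around $x$. The components of $v$ become linear combinations of a fixed finite set of functions $(y-x)^\alpha k(x,y)$, with coefficients bounded by $C_qw(x)$. Each of these functions is a combination of derivatives $\partial_x^{\alpha'}k(x,y)$ with constant coefficients. By \eqref{eq:derivatives} it lies in $\Hc_k$, with norm bounded uniformly in $x$. This proves the claim, and so $v\in\Hdiv$.

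At a point where $\Psi=0$, we have $v=\ee_i$ if $\nabla\Psi=\ee_j$, and $v=0$ if $\nabla\Psi=0$. Thus $q(z)=\ee_j\cdot z$ proves (i).

If $t>0$, then $J_{x,t,u}v=(v(x),(v(y)-v(x))/t)$ with $y=x+tu$. Hermite interpolation lets us prescribe $\Psi$ and $\nabla\Psi$ at both $x$ and $y$. So $(v(x),v(y))$ can be any of the pairs $(\ee_i,0)$ and $(0,\ee_i)$, which proves (ii) in this case. If $t=0$, take $q(z)=\frac12z\cdot Az$, where $A$ is a symmetric matrix with $Au=\ee_j$. Then $J_{x,0,u}v=(0,\ee_i)$. Together with (i), this gives surjectivity.
\end{proof}

\begin{lemma}[One particle]
\label{lem:one}
We have $\gamma_1>0$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:fields}(i) and \eqref{eq:Qdiv}, $\Qdiv(g)\ge c\|w^{-1}\nabla g\|^2$ for $g\in\mathcal C_1$. Consider the field $u=\nabla V/w^2$, which satisfies $|u|\le1/w$. The function $-\St u=|\nabla V|^2/w^2+O(|\nabla^2V|/w^2)$ is bounded. By Assumption \ref{ass:conf}, it is at least $c-C\mathbf 1_{B_R}$ for some $R$. For $h\in\mathcal C_1$, integration by parts gives
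\[
c\|h\|^2-C\int_{B_R}h^2\,\dd\pi\le-\int h^2\,\St u\,\dd\pi=2\int h\,u\cdot\nabla h\,\dd\pi\le2\|h\|\,\|w^{-1}\nabla h\| .
\]
Let $h$ be $g$ minus its mean over $B_R$. The Poincar\'e inequality on $B_R$ bounds $\int_{B_R}h^2\dd\pi$ by $C\|w^{-1}\nabla g\|^2$. Young's inequality now gives $\Var(g)\le\|h\|^2\le C\|w^{-1}\nabla g\|^2$.
\end{proof}

\begin{lemma}[Two particles in a bounded region]
\label{lem:local}
Let $\Omega_R=\{(x,y):|x|<R,\ |y-x|<R\}$. For every $f\in\mathcal C_2$ there is $c_f\in\R$ with $\int_{\Omega_R}(f-c_f)^2\,\dd\pi^{\otimes2}\le C_R\,\Qdiv(f)$.
\end{lemma}

\begin{proof}
Consider $\sup_v|\xi\cdot J_{x,t,u}v|$, where $v$ ranges over the smooth fields in the unit ball of $\Hdiv$. This is a lower semicontinuous function on the compact set $\{|x|\le R,\ 0\le t\le R,\ |u|=1,\ |\xi|=1\}$. It is positive by Lemma \ref{lem:fields}(ii), and hence bounded away from zero. With $\tilde f(x,z)=f(x,x+z)$ and $z=tu$, we have $\partial_vf(x,x+z)=(\nabla_x\tilde f,\,|z|\nabla_z\tilde f)\cdot J_{x,t,u}v$. The density of $\pi^{\otimes2}$ is bounded above and below on $\Omega_R$, so
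\begin{equation}
\label{eq:degenerate}
\Qdiv(f)\ge c_R\int_{B_R\times B_R}\big(|\nabla_x\tilde f|^2+|z|^2|\nabla_z\tilde f|^2\big)\,\dd x\,\dd z .
\end{equation}

Hardy's inequality handles the degeneracy at $z=0$. For $h\in C_c^1(\R^d)$ we have $d\int h^2\dd z=-2\int h\,z\cdot\nabla h\,\dd z$, and therefore $\int h^2\dd z\le\frac4{d^2}\int|z|^2|\nabla h|^2\dd z$. Let $g\in C^1(\overline{B_R})$, and let $\bar g$ be its mean over the annulus $B_R\setminus\overline{B_{R/2}}$. Apply Hardy's inequality to $\zeta(g-\bar g)$, where $\zeta\in C_c^\infty(B_R)$ equals one on $B_{R/2}$. The annulus is connected since $d\ge2$, and its Poincar\'e inequality controls both the term containing $\nabla\zeta$ and the integral of $(g-\bar g)^2$ over the annulus. We obtain
\[
\int_{B_R}(g-\bar g)^2\,\dd z\le C_R\int_{B_R}|z|^2|\nabla g|^2\,\dd z .
\]
Tensorising this with the ordinary Poincar\'e inequality in $x\in B_R$ and using \eqref{eq:degenerate} proves the lemma.
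\end{proof}

\begin{proof}[Proof of Theorem \ref{th:linear}]
Choose $R$ such that $E=\{|x|\ge R/2\}$ has $\pi(E)\le\frac18$. Let $f\in\mathcal C_2$ and $h=f-c_f$. For $\delta>0$, define $g\in\mathcal C_1$ by $g(x)^2=\delta+\int h(x,y)^2\,\pi(\dd y)$ and $g>0$. If $v\in\Hdiv$, then $\int h\,v(y)\cdot\nabla_yh\,\pi(\dd y)=0$. Hence $g\,\partial_vg=\int h\,\partial_vh\,\pi(\dd y)$, and the Cauchy--Schwarz inequality gives $\|\partial_vg\|\le\|\partial_vh\|$. Thus $\Qdiv(g)\le\Qdiv(f)$. By Lemma \ref{lem:one},
\[
\int_{\{x\in E\}}h^2\,\dd\pi^{\otimes2}\le\int_Eg^2\,\dd\pi\le2\Var(g)+2\pi(E)\,\pi(g)^2\le\frac2{\gamma_1}\Qdiv(f)+\frac14\big(\|h\|^2+\delta\big).
\]
The same bound holds on $\{y\in E\}$, and these two sets cover the complement of $\Omega_R$. Letting $\delta\to0$ and using Lemma \ref{lem:local}, we get $\|h\|^2\le(C_R+4/\gamma_1)\Qdiv(f)+\frac12\|h\|^2$. As $\Var(f)\le\|h\|^2$, this shows $\gamma>0$. The rest is Theorem \ref{th:limit}.
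\end{proof}

The gap gives estimates that hold for all $N$ and all times.

\begin{corollary}
\label{cor:finite}
In the setting of Theorem \ref{th:linear}, let $k$ be locally Lipschitz. For all $N$, $T>0$ and $\phi\in L^2(\pi)$,
\[
\E\big|\bar\rho^{(N)}_T(\phi)-\pi(\phi)\big|^2\le\min\Big\{\frac1N,\frac2{\gamma T}\Big\}\Var(\phi).
\]
If instead $\bar X_0\sim\rho_0^{\otimes N}$, the total variation distance of the law of $\bar X_t$ from $\pi^{\otimes N}$ is at most $\frac12e^{-\gamma t/N}\|\dd\rho_0/\dd\pi\|^N$.
\end{corollary}

\begin{proof}
The covariance of $\rho^{(N)}_s(\phi)$ and $\rho^{(N)}_t(\phi)$ is at most $N^{-1}\Var(\phi)e^{-\gamma|t-s|/N}$. Integrating gives the first bound. For the second, the density of $\bar X_t$ with respect to $\pi^{\otimes N}$ is $P^N_tF$ with $F=(\dd\rho_0/\dd\pi)^{\otimes N}$, and $\|P_t^NF-1\|\le e^{-\gamma t/N}\|F\|$.
\end{proof}

One might hope that forgetting the labels improves the order in $N$. The next result, proved in Appendix \ref{app:upper}, shows that any gain is at most logarithmic.

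\begin{proposition}[Upper bounds for the empirical measure]
\label{prop:upper}
Let $N\ge2$. If $k\in C^2$, then $\lsym_N\le C/N$. For any $k$, if $V$ satisfies Assumption \ref{ass:conf}, then $\lsym_N\le C(\log N)^2/N$.
\end{proposition}

\section{Freezing for analytic kernels}
\label{sec:freeze}

If $\Hdiv=\{0\}$, Theorem \ref{th:limit} gives only $\lambda_N=o(1/N)$. In this section we show that the cancellation in Lemma \ref{lem:corrector} can hold to all orders. Let $\mathcal W$ be the Fr\'echet space of smooth functions supported in $\overline{B_1}$.

\begin{theorem}[Superpolynomial relaxation time]
\label{th:freeze}
Let $d\ge1$, and let $V_0$ be smooth with $e^{-V_0}$ integrable. There is a dense set $\mathcal W_0\subset\mathcal W$ such that the following holds for $V=V_0+U$ with $U\in\mathcal W_0$, for every real analytic kernel $k$ satisfying Assumption \ref{ass:k}, and for every $\tau>0$, as $N\to\infty$.
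\begin{enumerate}[label=\emph{(\roman*)}]
\item We have $N^\tau\lsym_N\to0$, and hence $N^\tau\lambda_N\to0$.
\item There are $f_N\in C_c^\infty(B_1)$ with $\pi(f_N)=0$, $\pi(f_N^2)=1$ and $\|f_N\|_{C^\ell}\le C_\ell(\log N)^{\ell+d/2}$ for all $\ell$, such that
\[
\sup_{t\le N^\tau}N\,\E\big|\rho^{(N)}_t(f_N)-\rho^{(N)}_0(f_N)\big|^2\to0 .
\]
In particular, $N\,\E|\bar\rho^{(N)}_T(f_N)|^2\to1$ uniformly in $0<T\le N^\tau$.
\item If $k$ is a Gaussian kernel, then $\sup_{t\le N^\tau}\mathbb P(|X^1_t-X^1_0|>\delta)\to0$ for every $\delta>0$.
\end{enumerate}
Moreover, for each such $k$, the set of $U\in\mathcal W$ with $\liminf_NN^\tau\lsym_N=0$ for all $\tau$ is a dense $G_\delta$.
\end{theorem}

The last sentence says that, for a generic smooth target, no polynomial bound on the relaxation time holds. Part (ii) should be compared with Corollary \ref{cor:finite}.

The idea of the proof is the following. For suitable $V$, every polynomial vector field changes $\pi$ by a detectable amount. The displacement of one particle under such a field can then be read off from the empirical measure of the others, and subtracted. For an analytic kernel, polynomial fields of degree $O(\log N)$ account for all of the motion, up to a high power of $N^{-1}$.

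\subsection{Observables that are conserved to high order}

Let $\mathcal V_m$ be the space of polynomial vector fields of degree at most $m$. Fix a smooth $V$, a ball $B=B_r$, and $\chi\in C_c^\infty(B)$ with $\chi\ge0$. We consider two conditions, required for all $m\ge1$ with constants $C_0$, $\Lambda\ge1$ and $\vartheta\in(0,1)$:
\begin{align}
\label{eq:H1}
\sup_B|p|&\le C_0\Lambda^m\Big(\int\chi\,(\St p)^2\,\dd\pi\Big)^{1/2}&&\text{for all }p\in\mathcal V_m,\\
\label{eq:H2}
\min_{p\in\mathcal V_m}\sup_B|v-p|&\le C_0\vartheta^m&&\text{for all }v\in\Hc\text{ with }\|v\|_{\Hc}\le1 .
\end{align}
We will use Kellogg's form of Markov's inequality \cite{Kel}: a polynomial $q$ of degree at most $m$ satisfies $\sup_{B_r}|\nabla q|\le r^{-1}m^2\sup_{B_r}|q|$. Write $\mu_N=\frac1{N-1}\sum_{j\ge2}\delta_{x_j}-\pi$.

\begin{proposition}[Correctors of order $K$]
\label{prop:high}
Let $K\ge2$ be an integer and $c_K=3K^22^K\log(2\Lambda)$. Suppose that \eqref{eq:H1} and \eqref{eq:H2} hold with $\vartheta\le e^{-2Kc_K}$. For $N\ge2$ put $M=\lceil\log N/(4c_K)\rceil$. Then for every $f\in C_c^\infty(B)$ there are $F_1,\dots,F_K\in\mathcal C_N$, symmetric in $x_2,\dots,x_N$, such that $F=f(x_1)+F_1+\dots+F_K$ satisfies
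\begin{equation}
\label{eq:highbounds}
\Q(F)^{1/2}\le CN^{\frac34-\frac K2}\|f\|_{C^{K+1}},\qquad\|F_j\|\le CN^{\frac14-\frac j2}\|f\|_{C^{K+1}} .
\end{equation}
The first corrector has the form
\begin{equation}
\label{eq:F1}
F_1=-\sum_a(p_a\cdot\nabla f)(x_1)\,\mu_N(\psi_a),\qquad p_a\in\mathcal V_{2^KM},\qquad\sum_a\sup_B|p_a|\,\|\psi_a\|_\infty\le CN^{1/4}.
\end{equation}
The constant $C$ depends neither on $N$ nor on $f$.
\end{proposition}

\begin{proof}
\emph{Step 1: polynomial functionals.} Let $\mu$ be a variable ranging over the linear functionals on $C_c^\infty(B)$. Let $\mathcal F_j$ be the space of functions of $(x,\mu)$ that are finite sums of monomials
\[
g(x)\,\mu(\phi_1)\cdots\mu(\phi_j),\qquad g,\phi_1,\dots,\phi_j\in C_c^\infty(B).
\]
Its elements are homogeneous of degree $j$ in $\mu$. For $G\in\mathcal F_j$, let $|G|_\ell$ be the infimum of $\sum\|g\|_{C^\ell}\prod_i\|\phi_i\|_{C^\ell}$ over all such representations.

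For a smooth vector field $p$, put $\xi_p(\phi)=\pi(p\cdot\nabla\phi)$ and $\mu^p(\phi)=\mu(p\cdot\nabla\phi)$. Define
\[
\opA_pG(x,\mu)=\frac{\dd}{\dd s}\Big|_{s=0}G(x,\mu+s\xi_p),\qquad\opR_pG(x,\mu)=\frac{\dd}{\dd s}\Big|_{s=0}G\big(x+sp(x),\mu+s\mu^p\big),\qquad\opY_p=\opA_p+\opR_p .
\]
These operators are linear in $p$ and satisfy the product rule. The operator $\opA_p$ lowers the degree by one and vanishes on $\mathcal F_0$. The operator $\opR_p$ preserves the degree, and $|\opR_pG|_\ell\le C\|p\|_{C^\ell(B)}|G|_{\ell+1}$. On single factors,
\[
\opY_pg=p\cdot\nabla g,\qquad\opY_p\,\mu(\phi)=(\pi+\mu)(p\cdot\nabla\phi).
\]
With $[p,q]=(p\cdot\nabla)q-(q\cdot\nabla)p$, it follows that
\begin{equation}
\label{eq:rep}
\partial_p\big[G(x_1,\mu_N)\big]=(\opY_pG)(x_1,\mu_N),\qquad\opY_p\opY_q-\opY_q\opY_p=\opY_{[p,q]}.
\end{equation}
Indeed, both identities hold on single factors, and both sides of each satisfy the product rule.

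\medskip
\emph{Step 2: a dual basis.} Put $\Theta=(2\Lambda)^{2^KM}$, so that $\Theta^{3K^2}=e^{c_KM}\le CN^{1/4}$. Let $m\le2^KM$. By \eqref{eq:H1}, the form $\int\chi\,\St p\,\St q\,\dd\pi$ is an inner product on $\mathcal V_m$. Take an orthonormal basis $(p_a)$ and set $\psi_a=-\chi\,\St p_a\in C_c^\infty(B)$. Integration by parts gives
\begin{equation}
\label{eq:dual}
\xi_{p_b}(\psi_a)=-\int\psi_a\,\St p_b\,\dd\pi=\delta_{ab}.
\end{equation}
Any fixed power of $m$ is at most $C2^m$. So \eqref{eq:H1} and Markov's inequality give
\begin{equation}
\label{eq:basis}
\dim\mathcal V_m\le C\Theta,\qquad\|p_a\|_{C^\ell(B)}+\|\psi_a\|_{C^\ell}\le C_\ell\Theta .
\end{equation}

\medskip
\emph{Step 3: the induction.} Put $m_j=2^{K-j}M$ and $G_0=f$. We construct $G_j\in\mathcal F_j$ for $j\le K$ such that
\begin{equation}
\label{eq:induction}
\opY_p(G_0+\dots+G_j)=\opR_pG_j\qquad\text{for all }p\in\mathcal V_{m_j}.
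\end{equation}
This holds for $j=0$. Suppose it holds for some $j<K$, and write $\omega(p)=\opR_pG_j\in\mathcal F_j$. If $p,q\in\mathcal V_{m_{j+1}}$, then $p$, $q$ and $[p,q]$ all lie in $\mathcal V_{m_j}$. Applying the second identity in \eqref{eq:rep} to $G_0+\dots+G_j$ therefore gives
\[
\opY_p\,\omega(q)-\opY_q\,\omega(p)=\omega([p,q])\in\mathcal F_j .
\]
The part of degree $j-1$ of the left-hand side must vanish, which means that
\begin{equation}
\label{eq:closed}
\opA_p\,\omega(q)=\opA_q\,\omega(p),\qquad p,q\in\mathcal V_{m_{j+1}}.
\end{equation}
(For $j=0$ both sides are zero.) Take $(p_a,\psi_a)$ from Step 2 with $m=m_{j+1}$, put $\Pi\mu=\sum_b\mu(\psi_b)\xi_{p_b}$, and define
\begin{equation}
\label{eq:next}
G_{j+1}(x,\mu)=-\sum_a\mu(\psi_a)\int_0^1\omega(p_a)\big(x,\mu-(1-t)\Pi\mu\big)\,\dd t .
\end{equation}
The substitution in the integrand replaces each test function $\phi$ by
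\begin{equation}
\label{eq:subst}
\phi-(1-t)\sum_b\xi_{p_b}(\phi)\,\psi_b .
\end{equation}
The integrand is thus a polynomial in $t$ with coefficients in $\mathcal F_j$, and $G_{j+1}\in\mathcal F_{j+1}$.

To compute $\opA_{p_c}G_{j+1}$, write $y_b=\mu(\psi_b)$ and $\nu=\mu-\Pi\mu$. By \eqref{eq:dual}, adding $s\xi_{p_c}$ to $\mu$ increases $y_c$ by $s$ and leaves $\nu$ and the other $y_b$ unchanged. For fixed $x$ and $\nu$, the polynomials $h_a(y)=\omega(p_a)(x,\nu+\sum_by_b\xi_{p_b})$ satisfy $\partial_bh_a=\partial_ah_b$ by \eqref{eq:closed}. As in the Poincar\'e lemma,
\[
\frac{\partial}{\partial y_c}\sum_ay_a\int_0^1h_a(ty)\,\dd t=\int_0^1\frac{\dd}{\dd t}\big[t\,h_c(ty)\big]\,\dd t=h_c(y).
\]
Hence $\opA_pG_{j+1}=-\omega(p)$ for all $p\in\mathcal V_{m_{j+1}}$. Adding $\opY_pG_{j+1}=-\omega(p)+\opR_pG_{j+1}$ to \eqref{eq:induction} completes the induction.

\medskip
\emph{Step 4: size of the correctors.} Let $\ell\ge1$. By \eqref{eq:basis}, the map \eqref{eq:subst} has norm at most $C\Theta^3$ on $C^\ell$. In \eqref{eq:next} it is applied to $j$ factors. The sum over $a$, the function $\psi_a$ and the operator $\opR_{p_a}$ each cost a further factor $C\Theta$. Thus $|G_{j+1}|_\ell\le C\Theta^{3(j+1)}|G_j|_{\ell+1}$. Since $\sum_{j<K}3(j+1)\le3K^2$, iteration gives
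\begin{equation}
\label{eq:size}
|G_j|_1\le CN^{1/4}\|f\|_{C^{K+1}},\qquad0\le j\le K .
\end{equation}
Set $F_j=G_j(x_1,\mu_N)$. The moment bounds $\|\mu_N(\phi)\|_{L^q}\le C_qN^{-1/2}\|\phi\|_\infty$ for sums of bounded independent variables, together with H\"older's inequality, give
\begin{equation}
\label{eq:moments}
\|\mu_N(\phi_1)\cdots\mu_N(\phi_j)\|\le CN^{-j/2}\prod_i\|\phi_i\|_\infty .
\end{equation}
This proves the second bound in \eqref{eq:highbounds}. Formula \eqref{eq:F1} is \eqref{eq:next} for $j=0$, and the sum there is at most $C\Theta^3\le CN^{1/4}$.

\medskip
\emph{Step 5: the energy.} Let $\|v\|_{\Hc}\le1$. By \eqref{eq:H2} we can write $v=p+u$ with $p\in\mathcal V_M$ and $\sup_B|u|\le C_0e^{-2Kc_KM}\le C_0N^{-K/2}$. In particular $\sup_B|p|\le C$. By \eqref{eq:rep} and \eqref{eq:induction} with $j=K$,
\[
\partial_vF=(\opR_pG_K)(x_1,\mu_N)+\partial_uF .
\]
Since $|\mu_N(\phi)|\le2\|\phi\|_\infty$, we have $|\partial_uF|\le C\sup_B|u|\sum_j|G_j|_1$ pointwise. For the same reason, a monomial of $G_K$ contributes to the first term at most
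\[
C\|g\|_{C^1}\sum_{i=1}^K\|\phi_i\|_{C^1}\prod_{l\ne i}|\mu_N(\phi_l)| .
\]
These bounds are uniform in $v$. We take the supremum over $v$ and then the $L^2$ norm. By \eqref{eq:Q}, \eqref{eq:size} and \eqref{eq:moments},
\[
\Q(F)^{1/2}\le CN^{1/4}\big(N^{-(K-1)/2}+N^{-K/2}\big)\|f\|_{C^{K+1}},
\]
which is the first bound in \eqref{eq:highbounds}.
\end{proof}

\subsection{Targets that detect polynomial vector fields}

Fix disjoint closed balls $D_0,\dots,D_d$ in the annulus $\{\frac12<|x|<1\}$. Fix a smooth function $b$, compactly supported in this annulus, with $b=0$ on $D_0$ and $b(x)=\ee_l\cdot x$ on $D_l$ for $1\le l\le d$. Let $\mathcal W_0$ be the set of $U\in\mathcal W$ such that, for some polynomial $P$ and some $\eta>0$,
\begin{equation}
\label{eq:marked}
V_0+U=P+\eta\,b_*\quad\text{on }B_{1/2},\qquad b_*(x):=\sum_{j\ge1}2^{-j^2}b(2^jx).
\end{equation}
The summands have disjoint supports in $B_{1/2}$, and the series converges in every $C^\ell$.

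\begin{lemma}
\label{lem:targets}
The set $\mathcal W_0$ is dense in $\mathcal W$. If $V=V_0+U$ with $U\in\mathcal W_0$, then \eqref{eq:H1} holds on each ball $B=B_{2^{-j}}$, $j\ge1$, for suitable $\chi$ and $C_0$, with $\Lambda$ independent of $j$. It also holds on each ball $B=B_R$, $R\ge1$, with $\Lambda$ depending on $R$.
\end{lemma}

\begin{proof}
Let $U\in\mathcal W$. Take polynomials $P_n\to V_0+U$ in $C^\infty(\overline{B_1})$, and $\zeta\in C_c^\infty(B_1)$ equal to one on $B_{1/2}$. Then $U+\zeta(P_n-V_0-U)+b_*/n$ belongs to $\mathcal W_0$ and converges to $U$.

For balls $D\subset B$ and polynomials $q$ of degree at most $m$, with $m\ge1$, we have
\begin{equation}
\label{eq:remez}
\sup_B|q|\le\Lambda_0^m\Big(\frac1{|D|}\int_Dq^2\,\dd x\Big)^{1/2},
\end{equation}
where $\Lambda_0$ depends only on $d$ and the ratio of the radii. Indeed, Chebyshev's bound on the growth of a polynomial outside an interval, applied on lines through the centre of $D$, gives $\sup_B|q|\le C^m\sup_D|q|$. By Markov's inequality, $|q|\ge\frac12\sup_D|q|$ on a fraction at least $cm^{-2d}$ of $D$.

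Let $B=B_{2^{-j}}$, and let $\chi=1$ on the balls $2^{-j}D_l$. For $p\in\mathcal V_m$, put $n(p)=(\int\chi(\St p)^2\dd\pi)^{1/2}$ and $q=\nabla\cdot p-p\cdot\nabla P$. The latter is a polynomial of degree at most $m+\deg P$. By \eqref{eq:marked},
\[
\St p=q\quad\text{on }2^{-j}D_0,\qquad\St p=q-\eta\,2^{j-j^2}\,\ee_l\cdot p\quad\text{on }2^{-j}D_l .
\]
Applying \eqref{eq:remez} on $2^{-j}D_0$ gives $\sup_B|q|\le C\Lambda_0^mn(p)$. Applying it on $2^{-j}D_l$ then gives
\[
\sup_B|\ee_l\cdot p|\le C\Lambda_0^m\Big(n(p)+\sup_B|q|\Big)\le C\Lambda_0^{2m}n(p).
\]
Here $C$ depends on $j$ and $V$ but not on $m$, while $\Lambda_0$ does not depend on $j$. This is \eqref{eq:H1} with $\Lambda=\Lambda_0^2$. For $B=B_R$, use the same argument with the balls $2^{-1}D_l$.
\end{proof}

\begin{lemma}
\label{lem:analytic}
Let $\vartheta\in(0,1)$. If $k$ is real analytic, then \eqref{eq:H2} holds on $B_r$ for all sufficiently small $r$. If $k$ is a Gaussian kernel, it holds for every $r$.
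\end{lemma}

\begin{proof}
Let $\|v\|_{\Hc}\le1$. Cauchy's estimates for $k$ near $(0,0)$ and \eqref{eq:derivatives} give $|\partial^\alpha v|\le C^{|\alpha|+1}\alpha!$ on a fixed ball about the origin. For small $r$, the Taylor polynomial of degree $m$ therefore approximates $v$ on $B_r$ with error at most $C(Cdr)^{m+1}$. For a Gaussian kernel, the squared norm in \eqref{eq:derivatives} is a Gaussian moment of order $2\alpha$, so $|\partial^\alpha v|\le C^{|\alpha|}\sqrt{\alpha!}$ on all of $\R^d$. Using $\alpha!\ge d^{-|\alpha|}|\alpha|!$, the Taylor error is at most $(Cr)^{m+1}/\sqrt{(m+1)!}$, which is $O(\vartheta^m)$ for every $r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:freeze}]
Fix an integer $K\ge\tau+2$. In Lemma \ref{lem:targets}, the constant $\Lambda$, and hence $c_K$, is the same for all balls $B_{2^{-j}}$. By Lemma \ref{lem:analytic} we can therefore fix $j$ so large that Proposition \ref{prop:high} applies on $B=B_{2^{-j}}$.

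We choose $f_N\in C_c^\infty(B)$ subject to
\begin{equation}
\label{eq:constraints}
\pi(f_N)=0,\qquad\pi(p\cdot\nabla f_N)=0\quad\text{for all }p\in\mathcal V_{2^KM}.
\end{equation}
These are at most $C(\log N)^d$ linear conditions. For small $c$, the ball $B$ contains more than that many disjoint balls of radius $h=c/\log N$. Call their centres $z_l$, and fix a nonzero $\zeta\in C_c^\infty(B_1)$. Then \eqref{eq:constraints} has a solution $f_N=\sum_la_l\,\zeta((\cdot-z_l)/h)$ with $\pi(f_N^2)=1$. The normalisation forces $|a_l|\le Ch^{-d/2}$, which gives the bounds on $\|f_N\|_{C^\ell}$ stated in (ii). Put $\ell_N=(\log N)^{K+1+d/2}$.

Apply Proposition \ref{prop:high} to $f_N$. Let a superscript $(i)$ indicate that $x_1$ and $x_i$ are exchanged, and define the permutation invariant function $\Phi_N=N^{-1/2}\sum_{i=1}^NF^{(i)}$. By the triangle inequality, $\Q(\Phi_N)\le N\Q(F)$. Hence
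\begin{equation}
\label{eq:smallenergy}
N^\tau\,\frac{\Q(\Phi_N)}N\le CN^{\tau+\frac32-K}\ell_N^2\to0 .
\end{equation}

We next show that $\Phi_N$ is close to $N^{-1/2}\sum_if_N(x_i)$. By \eqref{eq:highbounds}, the correctors $F_j$ with $j\ge2$ contribute at most $CN^{-1/4}\ell_N$ in $L^2$. By \eqref{eq:F1},
\[
\sum_iF_1^{(i)}=-\frac1{N-1}\sum_a\sum_{i\ne l}(p_a\cdot\nabla f_N)(x_i)\,\big(\psi_a(x_l)-\pi(\psi_a)\big).
\]
Both factors in each term are centred, the first because of \eqref{eq:constraints}. For fixed $a$, terms belonging to different unordered pairs $\{i,l\}$ are therefore orthogonal. It follows that $\|\sum_iF_1^{(i)}\|\le CN^{1/4}\ell_N$. Altogether,
\begin{equation}
\label{eq:close}
\Big\|\Phi_N-N^{-1/2}\sum_if_N(x_i)\Big\|\le CN^{-1/4}\ell_N\to0 .
\end{equation}
In particular $\Var(\Phi_N)\to1$, and (i) follows from \eqref{eq:smallenergy}. Combining \eqref{eq:increment}, \eqref{eq:smallenergy}, \eqref{eq:close} and stationarity gives the first claim of (ii). The second follows by averaging over $t$, since $N\,\E|\rho_0^{(N)}(f_N)|^2=1$.

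For a Gaussian kernel, Proposition \ref{prop:high} applies on every $B_R$ with $R\ge1$, and so to every fixed $f\in C_c^\infty(\R^d)$. It gives $\|F-f(x_1)\|\to0$ and $N^{\tau-1}\Q(F)\to0$. By \eqref{eq:increment}, $\sup_{t\le N^\tau}\E|f(X^1_t)-f(X^1_0)|^2\to0$. Choose $f$ equal to a coordinate function on a large ball. Since $X^1_t\sim\pi$ for all $t$, this proves (iii).

Finally, $U\mapsto\lsym_N$ is an infimum of continuous functions on $\mathcal W$, and hence upper semicontinuous. The sets $\bigcup_{N\ge m}\{U:\ \lsym_N<N^{-m}\}$, $m\in\mathbb N$, are therefore open. They contain $\mathcal W_0$ by (i), and their intersection is the set described in the last assertion.
\end{proof}

\begin{example}
Let $d\ge2$, and consider the kernels \eqref{eq:pkernel}, which were compared in \cite{NR}. Take
\[
V_\eta(x)=\tfrac12|x|^2+\eta\,b_*(x),\qquad\eta\ge0 .
\]
For small $\eta$ this potential is strongly convex, with Hessian as close to the identity as we wish. If $p<2$, then $\lambda_N\sim\gamma/N$ with $\gamma>0$ for every $\eta$. If $p=2$, the same is true for $\eta=0$. For $p=2$ and any $\eta>0$, the gap decays faster than every power of $N$, and the particles freeze in the sense of Theorem \ref{th:freeze}(iii). All of this holds for every kernel width $\sigma$.
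\end{example}

\begin{remark}[Removing the slowdown]
The form $\Q$ is linear in the kernel. If $d\ge2$, $V$ satisfies Assumption \ref{ass:conf} and $k'$ is a Mat\'ern kernel, then replacing any kernel $k$ by $k+\varepsilon k'$ gives $\lambda_N\ge\varepsilon\gamma'/N$, where $\gamma'>0$ is the constant belonging to $k'$. The order of $k'$ may be arbitrarily high, so no singular drift has to be introduced.
\end{remark}

\section{Conclusion and outlook}
\label{sec:outlook}

The spectral gap of stochastic SVGD is $(\gamma+o(1))/N$, where $\gamma$ is given by a two-particle problem for the divergence-free fields in the RKHS. This gives a criterion for choosing kernels that complements the Stein-Fisher information. For $d\ge2$ and confining targets, every kernel whose RKHS contains a Sobolev space meets the criterion. Analytic kernels fail it for generic smooth targets, by more than any power of $N$.

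Our positive lower bound on $\gamma$ uses compactness, and we have not tracked its dependence on the dimension or the kernel width. For the targets of Theorem \ref{th:freeze} we prove no lower bound on the gap, so the exact order of the freezing time is open. The kernel is fixed throughout, and widths that depend on $N$ or on the configuration would require further work. The same is true of time discretisations and of the deterministic dynamics, about which we make no claim.

\appendix
\section{Proofs for Section \ref{sec:linear}}
\label{app:upper}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
We first show that if $n\le N$ and $0\ne G\in\mathcal C_n$ satisfies $N^n\pi^{\otimes n}(G\ne0)\le\frac12$, then
\begin{equation}
\label{eq:symm}
\lsym_N\le\frac{2\,\Q(G)}{N\|G\|^2}.
\end{equation}
Let $G_\iota=G(x_{\iota(1)},\dots,x_{\iota(n)})$, where $\iota$ runs through the $L\le N^n$ injections of $\{1,\dots,n\}$ into $\{1,\dots,N\}$. For $\delta>0$, the function $H_\delta=(\delta+\sum_\iota G_\iota^2)^{1/2}\in\mathcal C_N$ is permutation invariant. The Cauchy--Schwarz inequality gives $\|\D H_\delta\|_{\Hc}^2\le\sum_\iota\|\D G_\iota\|_{\Hc}^2$, so $\Q(H_\delta)\le L\Q(G)$. Since $H_0$ vanishes with probability at least $\frac12$, we have $\Var(H_0)\ge\frac12\|H_0\|^2=\frac L2\|G\|^2$. Letting $\delta\to0$ proves \eqref{eq:symm}.

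Fix a nonzero $\zeta\in C_c^\infty(B_1)$. If $k\in C^2$ and $\|v\|_{\Hc}\le1$, then for $x,y\in B_2$,
\[
|v(x)-v(y)|^2\le k(x,x)-2k(x,y)+k(y,y)\le C|x-y|^2 .
\]
For $\varepsilon\le1$, the function $G(x,y)=\zeta(x)\zeta((y-x)/\varepsilon)$ thus satisfies $|\partial_vG|\le C$, uniformly in $v$ and $\varepsilon$. Its support has measure at most $C\varepsilon^d$, so $\Q(G)\le C\varepsilon^d$, while $\|G\|^2\ge c\varepsilon^d$. Taking $\varepsilon$ to be a small multiple of $N^{-2/d}$ in \eqref{eq:symm} proves the first claim.

Now let $V$ satisfy Assumption \ref{ass:conf}. Move from $x$ a distance $s\le1$ in the direction of $-\nabla V(x)$. Taylor's formula, \eqref{eq:slow} and $|\nabla V|\ge w-1$ give $\min V\le V(x)+s-sw(x)+Cs^2w(x)$. A small fixed $s$ then yields $w\le C(1+V-\min V)$. Since $V\to\infty$, for large $N$ we can choose $x_0$ by continuity so that the minimum of $V$ on $x_0+\overline{B_1}$ equals $\log(2N|B_1|/Z)$. This ball has $\pi$-measure at most $1/(2N)$, and $w\le C\log N$ on it by \eqref{eq:slow}. For $G=e^{V/2}\zeta(\cdot-x_0)$, the norm $\|G\|$ does not depend on $x_0$, and $\Q(G)\le C\|\nabla G\|^2\le C(\log N)^2$. The second claim follows from \eqref{eq:symm} with $n=1$, after enlarging $C$ to cover the remaining values of $N$.
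\end{proof}

\end{document}
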